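\documentclass[]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Lang}{\mathcal{L}}
\newcommand{\simby}{\sqsubseteq}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\sift}{\operatorname{sift}}
\newcommand{\NEI}[1]{$#1$-\texttt{DFA-NEI}}

\begin{document}
\title{A Limit to the Quadratic Lower Bound for Simulation:
Permutation Automata in Randomised Subquadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We show that randomised algorithms break the quadratic barrier for simulation on
permutation automata, the deterministic automata in which every letter permutes
the states. Over a fixed alphabet, simulation between two such automata with $n$
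states is decided with one-sided error in time $O(n^{1.582})$. Likewise, for
fixed $k\ge2$, non-emptiness of the intersection of $k$ such automata takes time
$n^{k\omega/3+o(1)}$, where $\omega$ is the exponent of matrix multiplication.
Assuming the Orthogonal Vectors conjecture, the quadratic lower bound does hold
if only one of the two automata is a permutation automaton, or if both are and
the length of a shortest counterexample is required.
\end{abstract}

\section{Introduction}
A process simulates another if it can match every step of the other and can keep
doing so afterwards~\cite{Milner}. For $n$ states and $m$ transitions this
preorder is computable in time $O(mn)$~\cite{BloomPaige,HHK}, and the factor $n$
can be replaced by the number of simulation classes~\cite{RT,Cece}. Cairo and
Rizzi~\cite{CairoRizzi} handle acyclic systems in time $n^{\omega+o(1)}$, where
$\omega$ is the exponent of matrix multiplication. None of these bounds is
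subquadratic in the worst case.

Groote and Martens~\cite{GM} gave an explanation. On deterministic finite
automata (DFAs), viewed as transition systems, simulation is language inclusion.
It is therefore equivalent to the case $k=2$ of \NEI{k}, the question whether
$k$ DFAs accept a common word. They concluded from a theorem of
Wehar~\cite{Wehar} that time $O(n^{2-\epsilon})$ is impossible under the Strong
Exponential Time Hypothesis. That hypothesis was refuted in October
2026~\cite{ETH,SH}. The reduction also works from the weaker Orthogonal Vectors
(OV) conjecture~\cite{Williams,GIKW}, which as far as we know is still open.

Over a fixed alphabet the exponent $2$ cannot be raised, so we ask to which
smaller classes of automata the lower bound extends. The hard instances
of~\cite{GM} suggest a candidate. They can be drawn as trees with parallel
edges, in which no letter merges two states except by sending both to a
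rejecting sink. If that exception is removed too, one obtains the classical
\emph{permutation automata}~\cite{Thierrin}. Their product can still have $n^2$
reachable states, and their shortest common word can still have quadratic
length.

The closest earlier result that we know is due to de Oliveira Oliveira and
Wehar~\cite{OW}, who proved that \NEI{3} over a one-letter alphabet is
equivalent to triangle detection. Blondin, Krebs and McKenzie~\cite{BKM} studied
permutation automata with few final states when $k$ is part of the input. We
know of no earlier bound $O(n^{k-\epsilon})$ for $k$ arbitrary permutation
automata over two or more letters.

We show that the lower bound comes very close to permutation automata, and that
for randomised algorithms it fails on them.
\begin{itemize}
\item Under the OV conjecture, simulation remains quadratic if one of the two
automata is a permutation automaton. If both are, computing the length of a
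shortest counterexample remains quadratic (Corollaries~\ref{cor:threshold}
and~\ref{cor:shortest}).
\item For every fixed $k\ge2$, \NEI{k} for permutation automata has a randomised
algorithm with one-sided error and running time
$m^{1+o(1)}+n^{k\omega/3+o(1)}$ (Theorem~\ref{thm:main}). This is the main
result. For $k=2$ the same time suffices to compute a compact representation of
the whole simulation preorder between the reachable states
(Corollary~\ref{cor:sim}).
\item Over a fixed alphabet, simulation stays in randomised time
$O(n^{2-\epsilon})$, for some $\epsilon>0$, if the letters permute a set
containing all but $n^\gamma$ of the states, where $\gamma<1$ is fixed
(Corollary~\ref{cor:threshold}).
\end{itemize}
With $\omega<2.372$~\cite{VXXZ}, the exponent for two automata is below $1.582$.
The recently announced bound $\omega\le9/4$~\cite{NineFourths} lowers it to
$3/2$. Nothing is assumed about the group that the letters generate.

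The algorithm uses the fact that the reachable part of the product is an orbit
of this group. For $k=2$ we inspect only a box of $n^{2/3}\times n^{2/3}$ pairs
of states. Any given reachable pair is likely to lie in one of $O(n^{2/3})$
random translates of the box, and a single matrix product finds the accepting
pairs in all these translates.

\section{OV implies that DFA-NEI is quadratic close to permutation automata}
In this section we bring the lower bound as close to permutation automata as we
can. We write a DFA as $A=(Q,\Sigma,\delta,F,s)$, with a total transition
function $\delta$, final states $F$ and initial state $s$. Its language is
$\Lang(A)$, and $\Lang(q)$ is the language accepted from the state $q$.

Throughout, $k\ge2$ is a constant, $n$ bounds the number of states of each input
automaton, and $m=|\Sigma|n$. Algorithms run on a RAM with words of logarithmic
length that can draw uniformly random integers. An algorithm for \NEI{k} has
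\emph{one-sided error} if it never reports an empty intersection as non-empty,
and recognises a non-empty one with probability at least $2/3$.

\begin{definition}
Let $A=(Q,\Sigma,\delta,F,s)$ be a DFA.
\begin{itemize}
\item The \emph{permutation part} of $A$ is the largest $P\subseteq Q$ with
$\delta(P,a)=P$ for all $a\in\Sigma$. The other states are \emph{exceptional}.
\item $A$ is a \emph{permutation automaton} if it has no exceptional states.
\item $A$ is \emph{reversible} if it has a rejecting sink $\bot\ne s$, and every
other state has at most one incoming transition for each letter.
\end{itemize}
\end{definition}

The permutation part exists because the sets in question are closed under union.

Any instance can be made reversible by recording the history of the computation,
an idea of Bennett~\cite{Bennett}. Here the history is kept in the input word.

\begin{lemma}\label{lem:history}
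Let $A_1,\dots,A_k$ be DFAs over $\{0,1\}$ and let $h=\lceil\log_2n\rceil$. In
time $O(n\log n)$ one can construct $k$ reversible DFAs over $\{0,1\}$ with
$O(n\log n)$ states, whose common words correspond one-to-one to those of
$A_1,\dots,A_k$. The correspondence multiplies lengths by $kh+2$.
\end{lemma}
\begin{proof}
Name the states of each automaton by strings of $h$ bits. We replace a
transition $p\xrightarrow{a}q$ of $A_i$ by a path that reads the words
$a\,x_1\cdots x_k\,a$, where $x_1,\dots,x_k\in\{0,1\}^h$ and $x_i$ is the name
of $p$. Its inner states are the tuples $(a,q,j,r)$, where $j\le kh$ counts the
bits of $x_1\cdots x_k$ read so far and $r$ is the unread suffix of the name of
$p$. Equal tuples on different paths are identified. All remaining transitions
lead to a new sink, and the initial and final states do not change.

An old state $q$ is entered by $a$ only from $(a,q,kh,\epsilon)$. The state
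$(a,q,0,r)$ is entered only from the state with name $r$. The state
$(a,q,j+1,r)$ is entered by the bit $b$ only from $(a,q,j,br)$ if position $j+1$
lies in $x_i$, and only from $(a,q,j,r)$ otherwise. So the new automata are
reversible. Their common words are the common words of $A_1,\dots,A_k$ in which
each letter is expanded with the names of the $k$ states in which it is read.
\end{proof}

On short words the sink can be replaced by a counter.

\begin{lemma}\label{lem:counter}
From a reversible DFA with at most $n$ states and an integer $K\ge1$ one can
construct, in time $O(mK)$, a permutation automaton with at most $nK$ states
that accepts the same words of length less than $K$.
\end{lemma}
\begin{proof}
Let $Q'=Q\setminus\{\bot\}$. Each letter $a$ induces a partial injection on
$Q'$, which we extend to a permutation $\pi_a$. On $Q'\times\mathbb{Z}_K$ let
$a$ send $(q,e)$ to $(\pi_a(q),e+1)$ if $\delta(q,a)=\bot$, and to
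$(\pi_a(q),e)$ otherwise. This is a permutation, as the image determines first
$q$ and then $e$. Start in $(s,0)$ and accept in $F\times\{0\}$. After fewer
than $K$ letters the counter is zero exactly if the original run avoids $\bot$,
and in that case the two runs agree.
\end{proof}

These lemmas give two reductions that need no hypothesis. For the second, take
$K=\ell(kh+2)+1$.

\begin{theorem}\label{thm:reductions}
Over the alphabet $\{0,1\}$ there are the following reductions, each running in
time linear in the stated number of states.
\begin{enumerate}
\item[(a)] \NEI{k} reduces to \NEI{k} for reversible DFAs with $O(n\log n)$
states.
\item[(b)] For $\ell\ge1$, the question whether $k$ DFAs accept a common word of
length at most $\ell$ reduces to the same question for permutation automata with
$O(n\ell\log^2n)$ states and a length bound $O(\ell\log n)$.
\end{enumerate}
\end{theorem}

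An instance of OV consists of two lists $U,V$ of $N$ vectors in $\{0,1\}^D$. It
asks whether some $u\in U$ and $v\in V$ satisfy $u[i]v[i]=0$ for all $i$. The
\emph{OV conjecture} states that for no $\epsilon>0$ can this be decided with
bounded error in time $N^{2-\epsilon}D^{O(1)}$~\cite{GIKW}.

We recall the construction of~\cite{Wehar,GM}, with indices of vectors in the
place of truth assignments. By repeating vectors, assume that $|U|=2^{h_1}$ and
$|V|=2^{h_2}$, and put $\ell=h_1+h_2+D$. Split a word of length $\ell$ as $xyz$,
where $x\in\{0,1\}^{h_1}$ selects $u\in U$, $y\in\{0,1\}^{h_2}$ selects
$v\in V$, and $z\in\{0,1\}^D$. The automaton $A_U$ accepts if $u[i]=0$ whenever
$z[i]=0$. The automaton $A_V$ accepts if $v[i]=0$ whenever $z[i]=1$. Both reject
all words of other lengths. They accept a common word exactly if there is an
orthogonal pair.

A state of $A_U$ stores the current position and the part of $x$ read so far,
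and a state of $A_V$ does the same for $y$. So the automata have $O(|U|\ell)$
and $O(|V|\ell)$ states. They are reversible, since every state other than the
sink has at most one predecessor.

\begin{theorem}\label{thm:ov}
Assume the OV conjecture and let $\epsilon>0$. The following holds for
algorithms with bounded error and DFAs over $\{0,1\}$.
\begin{enumerate}
\item[(a)] Let $0<\gamma\le1$. For a reversible DFA with at most $n^\gamma$
states and a permutation automaton with at most $n$ states, \NEI{2} cannot be
solved in time $O(n^{1+\gamma-\epsilon})$.
\item[(b)] Let $0\le\eta<1/2$. Given two permutation automata and a number
$\ell$, time $O(n^{2-2\eta-\epsilon})$ does not suffice to distinguish the case
that they accept a common word of length $\ell$ from the case that they accept
none of length at most $\ell n^\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Divide $U$ into $O(N^{1-\gamma})$ lists $U'$ of $O(N^\gamma)$ vectors. For
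each, construct $A_{U'}$ and $A_V$, and apply Lemma~\ref{lem:counter} to $A_V$
with $K=\ell+1$. This preserves the intersection, because $A_{U'}$ accepts only
words of length $\ell$. The automata have $O(N^\gamma\ell)$ and $O(N\ell^2)$
states, so the size conditions hold for some $n=N\ell^{O(1)}$. We run the
supposed algorithm $O(\log N)$ times on each instance and take the majority.
This solves OV in time $(N^{2-\epsilon}+N^{2-\gamma})(D+\log N)^{O(1)}$.

(b) Let $n_0=O(N\ell)$ bound the sizes of $A_U$ and $A_V$. Apply
Lemma~\ref{lem:counter} to both, with the least integer $K$ such that
$K^{1-\eta}>\ell n_0^\eta$. For $n=n_0K$ we have $K>\ell n^\eta$, so the two
cases correspond to the presence and the absence of an orthogonal pair. Moreover
$n=O((N\ell^2)^{1/(1-\eta)})$. Both the construction and the supposed algorithm
therefore take time $N^{2-\epsilon'}D^{O(1)}$ for some $\epsilon'>0$.
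\end{proof}

\section{Orbits can be sampled and recognised quickly}
In this section $A_i=(Q_i,\Sigma,\delta_i,F_i,s_i)$, for $1\le i\le k$, are
permutation automata. We assume that $n$ exceeds a suitable constant, as
otherwise the product construction takes time $O(m)$. Put
\[
\Omega=Q_1\times\dots\times Q_k,\qquad F=F_1\times\dots\times F_k,\qquad
s=(s_1,\dots,s_k).
\]
The letters generate a group $G$ of permutations of the disjoint union of the
$Q_i$. We write $qg$ for the image of $q$ under $g$, and let $G$ act
componentwise on tuples. To \emph{store} an element of $G$ means to keep tables
of size $O(n)$ for it and for its inverse.

As $G$ is finite, each of its elements is induced by a word. The tuples
reachable from $z\in\Omega$ thus form the orbit $zG$, and \NEI{k} asks whether
$sG$ meets $F$. We need to sample from this orbit, and to test membership in it,
without listing it.

\begin{definition}
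A \emph{sampler} is a procedure that takes time $O(\log n)$ and returns a random
$g\in G$, written as a product of $O(\log n)$ stored elements. Different calls
are independent. It is \emph{mixing} if
\begin{equation}\label{eq:mixing}
\Pr[zg=z']\ge\frac{1}{2|zG|}\qquad\text{for all }z\in\Omega\text{ and }z'\in zG.
\end{equation}
\end{definition}

A random word may need polynomial length to satisfy~\eqref{eq:mixing}. We
therefore replace the generators repeatedly by random products of them, in the
spirit of product replacement~\cite{Celler}. The analysis follows the pattern of
alternating powering and sparsification known from~\cite{RV,PS}. It uses the
matrix Chernoff bound, in which $\preceq$ is the semidefinite order.

\begin{theorem}[{\cite[Theorem 1.1 and Remark 5.3]{Tropp}}]\label{thm:tropp}
Let $Y_1,\dots,Y_t$ be independent random symmetric matrices of dimension at
most $N$, with $0\preceq Y_j\preceq RI$ and $\sum_j\Exp Y_j\succeq\mu I$. Then
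$\sum_jY_j\succeq(\mu/2)I$ with probability at least $1-Ne^{-\mu/(8R)}$.
\end{theorem}

In the rest of this section $N=m^k$, so $N\ge|\Omega|$ and $N\ge|\Sigma|$. We
identify $g\in G$ with its permutation matrix on $\Omega$, acting on row
vectors, and abbreviate $vMv^{\mathsf T}$ to $M[v]$. Let
$W\subseteq\mathbb{R}^\Omega$ be the space of vectors that sum to zero on every
orbit. It is invariant under $G$. We assume $W\ne\{0\}$, since otherwise every
sampler is mixing. Define
\[
E_g=\tfrac14(2I-g-g^{-1}),\qquad\text{so that}\qquad
E_g[v]=\tfrac14\|v-vg\|^2\quad\text{and}\quad0\preceq E_g\preceq I.
\]
For a list $S=(\sigma_1,\dots,\sigma_t)$ of elements of $G$ let
$L_S=\frac1t\sum_iE_{\sigma_i}$, and let $\gap(S)$ be the least eigenvalue of
$L_S$ on $W$.

A \emph{step} on $S$ draws an index $i$ uniformly, and then yields $\sigma_i$,
$\sigma_i^{-1}$ or the identity with probabilities $\frac14,\frac14,\frac12$.
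Its expectation is $I-L_S$. An \emph{$\ell$-walk} is a product of $\ell$
independent steps, and has expectation $(I-L_S)^\ell$. The next lemma increases
a small gap by a factor $\ell/16$, while the list grows only by a logarithmic
factor.

\begin{lemma}\label{lem:round}
Let $S$ be a list of length $t\ge8\ell^3$ with $\gap(S)>0$. Let $S'$ consist of
$t'=t\lceil256\ln N\rceil$ independent $\ell$-walks on $S$. With probability at
least $1-1/N$,
\[
\gap(S')\ge\tfrac1{16}\min\{1,\ell\gap(S)\}.
\]
\end{lemma}
\begin{proof}
We restrict all matrices to $W$ and write $L=L_S$. Let $H$ be obtained from $L$
by replacing each eigenvalue $\lambda$ by $\min\{1,\ell\lambda\}$. It is
positive definite. Let $g$ be an $\ell$-walk with indices $i_1,\dots,i_\ell$.
For $0\le\lambda\le1$ we have
$1-(1-\lambda)^\ell\ge1-e^{-\ell\lambda}\ge\frac12\min\{1,\ell\lambda\}$, so
\begin{equation}\label{eq:mean}
\Exp E_g=\tfrac12\bigl(I-(I-L)^\ell\bigr)\succeq\tfrac14H.
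\end{equation}

Write $v\in W$ as $x+y$, where $x$ is the projection of $v$ on the eigenspaces
of $L$ with eigenvalue below $1/\ell$. Then $H[v]=\ell L[x]+\|y\|^2$. The
triangle inequality gives $\|x-xg\|\le\sum_j\|x-x\sigma_{i_j}\|$. By
Cauchy--Schwarz,
\begin{equation}\label{eq:walk}
E_g[v]\le2E_g[x]+2E_g[y]\le2\ell\sum_{j=1}^{\ell}E_{\sigma_{i_j}}[x]+2\|y\|^2.
\end{equation}

If the indices are distinct, the sum in~\eqref{eq:walk} is at most $tL[x]$, and
hence $E_g\preceq2tH$. Some index repeats with probability at most
$\ell^2/(2t)$. Conditional on a repetition, each $i_j$ is still uniform by
symmetry. By~\eqref{eq:walk}, the walks with a repetition thus contribute to
$\Exp E_g[v]$ at most
\[
\frac{\ell^2}{2t}\bigl(2\ell^2L[x]+2\|y\|^2\bigr)\le\frac{\ell^3}{t}H[v]
\le\tfrac18H[v].
\]

Let $Y=H^{-1/2}E_gH^{-1/2}$ if the indices are distinct, and $Y=0$ otherwise.
Then $0\preceq Y\preceq2tI$, and $\Exp Y\succeq\frac18I$ by~\eqref{eq:mean} and
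the last estimate. By Theorem~\ref{thm:tropp}, the sum of the $t'$ copies of $Y$
is at least $(t'/16)I$, except with probability $Ne^{-t'/(128t)}\le1/N$. When
this inequality holds, $L_{S'}\succeq H/16$.
\end{proof}

\begin{lemma}\label{lem:sampler}
In time $m^{1+o(1)}$ one can construct a sampler that is mixing with probability
$1-o(1)$.
\end{lemma}
\begin{proof}
Let $\rho=\lceil\sqrt{\log_2N}\,\rceil$ and $\ell=16\cdot2^\rho$. Let $S_0$ list
every letter $8\ell^3$ times. For a unit vector $v\in W$ there is a $z$ with
$|v(z)|\ge N^{-1/2}$, and a $z'\in zG$ at which $v$ has the opposite sign. A
shortest path from $z$ to $z'$ in the product automaton has fewer than $N$
transitions. By Cauchy--Schwarz, the squared differences of $v$ along this path
sum to at least $N^{-2}$. Hence $\sum_{a\in\Sigma}\|v-va\|^2\ge N^{-2}$, and
$\gap(S_0)\ge1/(4N^3)$.

We apply Lemma~\ref{lem:round} $3\rho$ times, storing each new element at cost
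$O(\ell n)$. Except with probability $3\rho/N$, the $j$-th list has gap at least
$\min\{1/16,2^{j\rho}/(4N^3)\}$ for every $j$. The last list $S$ then has gap at
least $1/16$. Its length is
$8\ell^3|\Sigma|\lceil256\ln N\rceil^{3\rho}=|\Sigma|m^{o(1)}$, which gives the
time bound.

The sampler returns a $w$-walk on $S$, for $w=\lceil16\ln(2n^k)\rceil$. The
indicator vector of $z$ is the sum of the uniform distribution on $zG$ and a
vector in $W$ of norm at most $1$. The matrix $(I-L_S)^w$ fixes the former and
reduces the norm of the latter to at most $(15/16)^w\le1/(2n^k)$. This
proves~\eqref{eq:mixing}.
\end{proof}

For membership we use Sims' method of sifting, with shallow trees built from
random elements; see~\cite[Chapter 4]{Seress}. We check that a mixing sampler is
enough for this method, although its samples need not be close to uniform
on~$G$.

\begin{lemma}\label{lem:sift}
Given a sampler, one can build in time $O(n\log^2n)$ a structure of $O(n\log n)$
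words that maps any $z\in\Omega$ in time $O(\log n)$ to a tuple
$\sift(z)\in zG$. If the sampler is mixing, then with probability $1-o(1)$ both
of the following hold.
\begin{enumerate}
\item[(a)] $\sift(z)=s$ for all $z\in sG$.
\item[(b)] If $k=2$ and $Q_1=s_1G$, then $\sift$ is constant on every orbit and
its first component is always $s_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G_i$ be the subgroup that fixes $s_1,\dots,s_i$, with $G_0=G$. For
$i=1,\dots,k$ we build a spanning forest on $Q_i$ of depth at most
$r=O(\log n)$, in which $s_i$ is a root. Each edge leads from a state $q$ to a
child $qh$, and is labelled by a stored element $h\in G_{i-1}$. We call the
forest \emph{complete} if its trees are the orbits of $G_{i-1}$ on $Q_i$.

To sift $z$ at level $i$, follow the path from $z_i$ to its root and apply the
inverses of the labels to the whole tuple. Doing so at the levels $1,\dots,k$ in
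turn gives $\sift(z)\in zG$. Suppose that all forests are complete. By
induction, a tuple in $sG$ lies in $sG_i$ after level $i$, which gives (a). In
(b), level $1$ takes two pairs of one orbit to $(s_1,q)$ and $(s_1,q')$ with
$q'\in qG_1$. Level $2$ then takes $q$ and $q'$ to the same root.

To build forest $i$, draw a sample $g$ and sift $y=(s_1,\dots,s_{i-1})g$ at the
first $i-1$ levels. This applies an element $u_y^{-1}$ that depends only on $y$.
If the earlier forests are complete, then $h=gu_y^{-1}$ lies in $G_{i-1}$. If
$h$ does not fix $s_1,\dots,s_{i-1}$, we replace it by the identity. Storing $h$
takes time $O(n\log n)$. We produce $r$ such elements $h_1,\dots,h_r$. With them
we grow trees by breadth-first search up to depth $r$, first from $s_i$ and then
from any state not yet covered.

It remains to show that forest $i$ is likely to be complete if the earlier ones
are. Inequality~\eqref{eq:mixing} also holds for tuples in
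$Q_1\times\dots\times Q_i$, because the projection of an orbit onto its first
$i$ components has fibres of equal size. Let $\Lambda$ be the orbit of
$(s_1,\dots,s_{i-1})$, and let $q,q'$ lie in one orbit $\Delta\subseteq Q_i$ of
$G_{i-1}$. The orbit of $(s_1,\dots,s_{i-1},q)$ has size $|\Lambda||\Delta|$ and
contains $(y,q'u_y)$ for every $y\in\Lambda$. Hence
\[
\Pr[qh=q']=\sum_{y\in\Lambda}\Pr\bigl[(s_1,\dots,s_{i-1},q)g=(y,q'u_y)\bigr]
\ge\frac1{2|\Delta|}.
\]

Start with $T=\{q\}$ and replace $T$ by $T\cup Th_j$ for $j=1,\dots,r$. With
$x=\min\{|T|,|\Delta\setminus T|\}$, one replacement adds at most $x$ states,
and in expectation at least $|T||\Delta\setminus T|/(2|\Delta|)\ge x/4$. So it
adds at least $x/8$ states with probability at least $1/8$, whatever happened
before. After $O(\log n)$ such successes $T=\Delta$. By the Chernoff bound, a
suitable $r=O(\log n)$ achieves this except with probability $n^{-2}$, and then
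all of $\Delta$ is within distance $r$ of $q$. A union bound over all $i$ and
$q$ finishes the proof.
\end{proof}

\section{DFA-NEI for permutation automata has subquadratic complexity}
In this section we combine the two tools with matrix multiplication. A
\emph{box} is a set $X=X_1\times\dots\times X_k$ with $X_i\subseteq Q_i$. Given
$g_1,\dots,g_b\in G$, we call $z\in X$ a \emph{hit} if $zg_j\in F$ for some $j$.
The orbit of a hit clearly meets $F$.

All hits can be found at once, because $F$ is a product and $G$ acts
componentwise. Let $k_1=\lfloor k/2\rfloor$ and $k_2=k-k_1$. Write $z\in X$ as
$(x,y)$, where $x$ consists of the first $k_1$ components. Let $M_1(x,j)=1$ if
all components of $xg_j$ are final, and let $M_2(j,y)=1$ if all components of
$yg_j$ are final. All other entries are $0$. Then
\begin{equation}\label{eq:product}
(x,y)\text{ is a hit}\iff(M_1M_2)(x,y)>0.
\end{equation}

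For example, let $A_1$ and $A_2$ count the letter $a$ modulo $4$ and modulo $6$,
starting from $0$, with $F_1=\{3\}$ and $F_2=\{0,1\}$. The orbit $sG$ consists
of the pairs whose components have equal parity. For
$X=\{0,1\}\times\{0,1,2\}$, $g_1=a^6$ and $g_2=a^{11}$ we find
\[
M_1M_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}
\begin{pmatrix}1&1&0\\0&1&1\end{pmatrix}
=\begin{pmatrix}0&1&1\\1&1&0\end{pmatrix}.
\]
Of the four hits, $(0,2)$ and $(1,1)$ lie in $sG$. The latter is reached by $a$,
and yields the common word $a\cdot a^6$.

The familiar argument for covering a set by random translates tells us how many
samples are needed.

\begin{lemma}\label{lem:hit}
Let $\Lambda$ be an orbit that meets $F$, and let $X$ be a box with
$|\Lambda\cap X|\ge|\Lambda|/(2\beta)$ for a positive integer $\beta$. If
$g_1,\dots,g_{4\beta}$ are drawn from a mixing sampler, then $\Lambda\cap X$
contains a hit with probability at least $1/2$.
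\end{lemma}
\begin{proof}
Fix $f\in\Lambda\cap F$. For each $j$ the events $zg_j=f$, with
$z\in\Lambda\cap X$, are disjoint, since $g_j$ is a permutation.
By~\eqref{eq:mixing} one of them occurs with probability at least $1/(4\beta)$.
So all $4\beta$ samples fail with probability at most $1/e$.
\end{proof}

\begin{theorem}\label{thm:main}
For every fixed $k\ge2$, \NEI{k} for permutation automata can be solved by a
randomised algorithm with one-sided error in time
\[
m^{1+o(1)}+n^{k\omega/3+o(1)}.
\]
\end{theorem}
\begin{proof}
We first run the constructions of Lemmas~\ref{lem:sampler} and~\ref{lem:sift}.
Put $c_i=\lceil n^{k/(3k_1)}\rceil$ for $i\le k_1$ and
$c_i=\lceil n^{k/(3k_2)}\rceil$ for $i>k_1$. As $k\le3k_1$, we have $c_i\le n$.
Partition each $Q_i$ arbitrarily into at most $\lceil n/c_i\rceil$ parts of size
at most $c_i$. This partitions $\Omega$ into $\beta\le2^kn^{k/3}$ boxes. We
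repeat the following round $16$ times.
\begin{enumerate}
\item Draw a sample $g_0$, and let $X$ be the box that contains $sg_0$.
\item Draw samples $g_1,\dots,g_{4\beta}$, and find all hits in $X$
by~\eqref{eq:product}.
\item If some hit $z$ has $\sift(z)=s$, answer `non-empty'.
\end{enumerate}
If no round gives this answer, we answer `empty'.

If $\sift(z)=s$, then $z\in sG$. The answer `non-empty' is therefore always
right. Conversely, suppose that $\Lambda=sG$ meets $F$. With probability
$1-o(1)$ the sampler is mixing and Lemma~\ref{lem:sift}(a) holds, and we assume
this. Call a box \emph{heavy} if it contains at least $|\Lambda|/(2\beta)$
tuples of $\Lambda$. The other boxes together contain at most half of $\Lambda$.
By~\eqref{eq:mixing}, $X$ is thus heavy with probability at least $1/4$. By
Lemma~\ref{lem:hit} a round succeeds with probability at least $1/8$, and all
rounds fail with probability at most $(7/8)^{16}<1/8$.

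Both $M_1$ and $M_2$ have $O(n^{k/3})$ rows and columns. Filling them and
sifting the hits takes time $O(n^{2k/3}\log n)$. Multiplying them takes time
$n^{k\omega/3+o(1)}$.
\end{proof}

For two automata we can treat all orbits at the same time, and profit from a
difference in size. Let $\theta=2\omega/3-1$, so that $1/3\le\theta<0.582$.

\begin{theorem}\label{thm:table}
Let $A_1$ and $A_2$ be permutation automata with $n_1$ and $n\ge n_1$ states,
all reachable. In randomised time $m^{1+o(1)}+n^{1+o(1)}n_1^{\theta}$ one can
build a table of $O(n\log n)$ words that answers, for any $p\in Q_1$ and
$q\in Q_2$ in time $O(\log n)$, whether $\Lang(p)\cap\Lang(q)\ne\emptyset$.
Positive answers are always right, and with probability at least $2/3$ all
answers are right.
\end{theorem}
\begin{proof}
We again start with Lemmas~\ref{lem:sampler} and~\ref{lem:sift}. Let
$c=\lceil n_1^{1/3}\rceil$ and $\beta=c^2$. Fix a set $X_1\subseteq Q_1$ of size
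$\lceil n_1/c\rceil$. In a round we put each state of $Q_2$ into $X_2$
independently with probability $1/c$. We abandon the round if $|X_2|>4n/c$,
which has probability at most $1/4$. Otherwise we draw $4\beta$ samples and find
the hits in $X=X_1\times X_2$. Whenever a hit sifts to a pair $(s_1,q')$, we
mark $q'$.

The table consists of the marks and the sifting structure. It answers positively
for $(p,q)$ if $\sift(p,q)=(s_1,q')$ with $q'$ marked. In that case $(p,q)$ lies
in the orbit of a hit, so the answer is right.

Now assume that the sampler is mixing and that Lemma~\ref{lem:sift}(b) holds.
Let $\Lambda$ be an orbit that meets $F$. As $G$ is transitive on $Q_1$ and on
$Q_2$, every state of $Q_1$ occurs in $|\Lambda|/n_1$ pairs of $\Lambda$, and
every state of $Q_2$ in $|\Lambda|/n$ pairs. The ratio
$Z=|\Lambda\cap X|/|\Lambda|$ is therefore a sum of independent variables with
values in $[0,1/n]$, one for each state of $Q_2$. Its mean is
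$\mu=|X_1|/(n_1c)\ge1/\beta$ and its variance is at most $\mu/n$. By Chebyshev's
inequality,
\[
\Pr[Z<1/(2\beta)]\le\frac{4}{\mu n}\le\frac{4\beta}{n}\le\frac14
\]
for large $n$. So with probability at least $1/2$ the round is completed and
Lemma~\ref{lem:hit} applies. Hence a round finds a hit in $\Lambda$ with
probability at least $1/4$, after which all pairs in $\Lambda$ get a positive
answer. There are at most $n$ orbits, since each contains a pair $(s_1,q)$. So
$O(\log n)$ rounds handle all of them with probability $1-o(1)$.

In a round, $|X_1|$ and $\beta$ are $O(n_1^{2/3})$, and $|X_2|$ is
$O((n/n_1)\,n_1^{2/3})$. The product~\eqref{eq:product} splits into $O(n/n_1)$
square products of dimension $O(n_1^{2/3})$, which take time
$n\,n_1^{\theta+o(1)}$ in total. Filling the matrices and sifting the hits takes
time $O(n\,n_1^{1/3}\log n)$.
\end{proof}

The table allows us to cope with exceptional states.

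\begin{theorem}\label{thm:exceptional}
Fix the alphabet and let $1\le d\le n$. For DFAs with at most $d$ exceptional
states each, \NEI{2} can be solved by a randomised algorithm with one-sided
error in time $n^{1+\theta+o(1)}d^{1-\theta}$.
\end{theorem}
\begin{proof}
Remove the unreachable states, which makes no further state exceptional. The
permutation parts $P_1$ and $P_2$ are found in linear time, by repeatedly
deleting any state that lacks, for some letter, a successor or a predecessor
among the remaining states.

Each $P_i$ splits into orbits, which we call components. A component contains
the initial state or is entered from an exceptional state, so there are $O(d)$
of them. With any of its states as the initial state, a component is a
permutation automaton in which all states are reachable. For each pair of
components, one from each automaton, we build $O(\log n)$ independent tables by
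Theorem~\ref{thm:table}. With probability $1-o(1)$ the disjunction of their
answers is right for every pair in $P_1\times P_2$.

Let $x_i$ and $y_j$ be the sizes of the components of $P_1$ and $P_2$. By
concavity, both $\sum_ix_i^\theta$ and $\sum_jy_j^\theta$ are
$O(d^{1-\theta}n^\theta)$. So the tables are built in time
\[
n^{o(1)}\sum_{i,j}\bigl(x_iy_j^\theta+y_jx_i^\theta\bigr)
\le n^{1+\theta+o(1)}d^{1-\theta}.
\]

Finally we search the product automaton from its initial pair. At a pair in
$P_1\times P_2$ we query the tables and do not follow its transitions. We answer
`non-empty' on finding an accepting pair or a positive answer. At most $2dn$
pairs lie outside $P_1\times P_2$, so the search takes time $O(dn\log n)$, which
is within the bound.
\end{proof}

\section{Simulation for permutation automata has subquadratic complexity}
In this section we translate the upper and lower bounds to simulation.

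\begin{definition}
A \emph{simulation} on a labelled transition system is a relation $R$ on its
states with the following property: whenever $p\mathrel{R}q$ and
$p\xrightarrow{a}p'$, some $q'$ satisfies $q\xrightarrow{a}q'$ and
$p'\mathrel{R}q'$. We write $p\simby q$ if a simulation relates $p$ to $q$. Two
systems are compared by comparing their initial states in their disjoint union.
\end{definition}

Following~\cite{GM}, a DFA $A$ is turned into a deterministic transition system
$\alpha(A)$ by adding a deadlocked state $\top$ and, from every final state, a
transition to $\top$ with a fresh label $\checkmark$.

\begin{theorem}[{\cite[Theorem 6]{GM}}]\label{thm:gm}
For DFAs $A$ and $B$ with the same alphabet, $\alpha(A)\simby\alpha(B)$ holds
exactly if $\Lang(A)\subseteq\Lang(B)$.
\end{theorem}

We call a word in $\Lang(A)\setminus\Lang(B)$ a \emph{counterexample}. The
counterexamples are the common words of $A$ and the complement of $B$.
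Complementing a DFA changes only its final states, so it preserves the
permutation part. Theorem~\ref{thm:gm} also applies with any two states as the
initial states. Hence Theorems~\ref{thm:main} and~\ref{thm:table} give the
following.

\begin{corollary}\label{cor:sim}
For permutation automata $A$ and $B$, a randomised algorithm with one-sided
error decides $\alpha(A)\simby\alpha(B)$ in time
$m^{1+o(1)}+n^{2\omega/3+o(1)}$. Over a fixed alphabet this is $O(n^{1.582})$.
In the same time one can build a table of $O(n\log n)$ words that, with
probability at least $2/3$, correctly decides $p\simby q$ for all reachable
states $p$ of $A$ and $q$ of $B$, in time $O(\log n)$ per query.
\end{corollary}

Since intersection is symmetric, either automaton in Theorem~\ref{thm:ov}(a) can
be the complemented one. Together with Theorem~\ref{thm:exceptional}, this shows
how many exceptional states a quadratic lower bound needs.

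\begin{corollary}\label{cor:threshold}
Fix $0<\gamma\le1$ and an alphabet with at least two letters. Consider deciding
$\alpha(A)\simby\alpha(B)$ with bounded error, for DFAs with at most $n$ states
of which at most $n^\gamma$ are exceptional.
\begin{enumerate}
\item[(a)] Time $n^{2-(1-\gamma)(2-2\omega/3)+o(1)}$ suffices.
\item[(b)] Under the OV conjecture, time $O(n^{1+\gamma-\epsilon})$ does not
suffice for any $\epsilon>0$. This remains true if a prescribed one of $A$ and
$B$ is a permutation automaton.
\end{enumerate}
So under the OV conjecture, time $O(n^{2-\epsilon})$ is attainable for some
$\epsilon>0$ if and only if $\gamma<1$.
\end{corollary}

The product construction finds a shortest counterexample at no extra cost. By
Theorem~\ref{thm:ov}(b), a faster algorithm is unlikely to do the same.

\begin{corollary}\label{cor:shortest}
Assume the OV conjecture, and let $\epsilon>0$ and $0\le\eta<1/2$. For two
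permutation automata over $\{0,1\}$, the length of a shortest counterexample
(infinite if there is none) cannot be approximated within a factor $n^\eta$ in
randomised time $O(n^{2-2\eta-\epsilon})$. In particular, it cannot be computed
in time $O(n^{2-\epsilon})$.
\end{corollary}

Several questions remain. We have no superlinear lower bound for deciding
simulation between two permutation automata, and the exponents in
Corollary~\ref{cor:threshold} agree only at $\gamma=1$. We do not know whether
the randomness can be removed. Finally, redirecting a single transition of a
permutation automaton can make all its states exceptional, so our results do not
cover automata in which only a few transitions merge.

\end{document}
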